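# On Quantum Sampling with Two Unknown Cliques: A Polynomial Lower Bound for Graph Collision

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling is the basic operation of inference in discrete graphical models, and quantum computers are expected to speed it up quadratically. If a model is known except for one clique table with $K$ entries, $O(\sqrt K)$ quantum queries to that table indeed suffice. In this work, we show that the quadratic speedup is lost once two tables are unknown. For a suitable known factor that couples them, sampling, maximum a posteriori estimation and approximating the partition function each require $\Omega(K^{75/148}/\log K)$ queries. Behind this is a lower bound for graph collision, the problem of deciding whether a known graph has an edge between two marked vertices. We prove that there exist $n$-vertex bipartite graphs on which its approximate degree, and hence its quantum query complexity, is $\Omega(n^{1/2+1/148}/\log n)$. The best previous bound was $\Omega(\sqrt{n\log n})$. This settles in the negative the long-standing question of whether graph collision has an $\widetilde O(\sqrt n)$-query algorithm. The proof combines graphs with large induced matchings and three applications of the Markov inequalities.

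## 1 Introduction

A graphical model is often fixed in advance, while a few of its factors carry the evidence and change from one use to the next. The simplest example is a hidden Markov model with a known transition matrix, where each observation contributes a table of likelihoods. When these tables are large, one would like to sample without reading all of them.

Quantum algorithms make this possible. Piatkowski and Zoufal [1] embed each clique table into a unitary and obtain unbiased samples by postselection. Their success probability decays exponentially with the number of cliques. They suggest amplitude amplification as a remedy, and they ask whether the decay can be removed and what limits quantum samplers in comparison with classical ones. Square-root savings are known for rejection sampling in Bayesian networks [2] and for AND/OR search [3]. With a single unknown table, the number of queries drops to the square root of the table size. It is natural to hope for the same with two tables.

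In this work, we show that this hope fails. Up to logarithmic factors, sampling with two unknown tables of logarithmically bounded parameters is equivalent to *graph collision*. Here a graph on $n$ vertices is known, an unknown set of vertices is marked, and one must decide whether two marked vertices are adjacent. We prove that some graphs require $\Omega(n^{75/148}/\log n)$ quantum queries. It follows that a budget of $K^{1/2+1/150}$ queries per pair of unknown tables can still leave an unbiased sampler with an exponentially small success probability.

Graph collision was introduced by Magniez, Santha and Szegedy [4], who solved it with $O(n^{2/3})$ queries. Gavinsky and Ito [5] asked whether $O(\sqrt n)$ queries suffice, and its complexity is listed as open in [6, 7]. Recently, Cornelissen, Gilani, Kintali, Le Gall, Patro and Zhou [8] proved the bounds $\widetilde O(n^{11/17})$ and $\Omega(\sqrt{n\log n})$, explicitly leaving an $\widetilde O(\sqrt n)$ algorithm possible. Polynomially larger lower bounds for related problems need large alphabets [9] or certificates of large constant size [10]. Lower bounds for triangle finding do not transfer, because the known reduction goes in the other direction [11].

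Our construction uses the induced matchings of Alon, Moitra and Sudakov [12], in a way that resembles their use in coded caching [13]. The analysis follows the polynomial method [14] and ends with the argument of Nisan and Szegedy for the OR function [15]. The decaying weights in Lemma 3.3 are inspired by the dual polynomials for OR in [7].

## 2 Problem formulation

In this section, we define the models, the way a circuit accesses them, and the decision problem to which sampling reduces.

### 2.1 Parametrized family of models

Let $X$ be a vector of binary variables. Let $A$ and $B$ be disjoint cliques, not necessarily maximal, with $w$ variables each, and put $K=2^w$. We consider

$$
\mathbb P_\theta(x)=\frac1{Z(\theta)}\,\psi(x)\,\exp\big(\theta_{A,x_A}+\theta_{B,x_B}\big). \tag{1}
$$

The positive function $\psi$ is the product of all other factors and is known. The $2K$ overcomplete parameters $\theta$ are unknown and have finite precision. A *query* is the unitary

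$$
|C,y,z\rangle\mapsto|C,y,z\oplus\theta_{C,y}\rangle .
$$

All gates that do not depend on $\theta$ are free. The clique unitaries of [1] are diagonal, with phases determined by $\theta_{C,x_C}$, so each can be implemented with two queries.

A *sampler* is a circuit that outputs either a state $x$ or a failure flag. It has *success probability* $\delta$ and *error* $\varepsilon$ on a set of parameter vectors if, for each $\theta$ in the set, it outputs a state with probability at least $\delta$, and the law of that state conditioned on success is within total variation distance $\varepsilon$ of $\mathbb P_\theta$. It is *unbiased* if $\varepsilon=0$.

### 2.2 Sampling and the graph collision problem

**Definition 2.1 (Graph collision).** For a graph $G=(V,E)$, the function $\mathrm{GC}_G:\{0,1\}^V\to\{0,1\}$ is

$$
\mathrm{GC}_G(z)=\bigvee_{\{v,v'\}\in E}z_v\wedge z_{v'} .
$$

A vertex $v$ is *marked* if $z_v=1$. An edge with two marked ends is a *collision*.

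The *approximate degree* of a Boolean function is the least degree of a real polynomial that is within $1/3$ of it on every input. It is at most twice the bounded-error quantum query complexity [14].

A bipartite graph with $K$ vertices on each side gives a model of the form (1) on the variables $A\cup B$. Identify the two sides with the states of $A$ and of $B$, and set

$$
\psi(x)=\begin{cases}1&\text{if }\{x_A,x_B\}\in E,\\ e^{-2w}&\text{otherwise,}\end{cases}
\qquad
\theta_{C,y}=\begin{cases}0&\text{if $y$ is marked on side $C$},\\ -2w&\text{otherwise.}\end{cases} \tag{2}
$$

Each collision has weight $1$. All other states together have weight at most $(4/e^2)^w$.

## 3 Main Results

We first construct a graph. We then define a family of random markings of it and use them to bound the approximate degree.

The idea is as follows. There are $N$ *items*, each belonging to $r$ *groups*. An item may be *active*, and it may place a *request* in any of its groups. A collision should correspond to a request by an active item. The vertex that stores a request depends on a hidden *key* of the group, which has $S$ possible values. Thus there are about $NrS$ candidates, and we aim for a lower bound of $\sqrt{NrS}$.

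To make the graph smaller than $NrS$, we let $k$ candidates share each vertex. Induced matchings ensure that this creates false collisions for only a few items, which can be switched off. Inactive items place decoy requests, so that finding a stored request is not enough.

### 3.1 The Graph

Let $\ell$ be a sufficiently large integer, and put

$$
h=2^\ell,\quad k=h^2,\quad r=h^4,\quad S=h^{48},\quad Q=h^2S=h^{50},\quad N=h^2S^2=h^{98}.
$$

A *word* is an element of $\{1,\dots,256\}^{6\ell}$, so there are $S$ words. Two words *conflict* if they agree in at least $\ell$ positions. In an ordered pair $(\tau,s)$ of words, we call $\tau$ the *name* and $s$ the *key*. The next lemma is the code-based construction of [12] with our parameters.

**Lemma 3.1 (Induced Matchings).** *Each word conflicts with at most $(15/16)^\ell S/r$ words. The non-conflicting ordered pairs can be partitioned into a family $\mathcal M$ of sets of size $k$ with the following property. If $(\tau,s)$ and $(\tau',s')$ are distinct pairs in the same set, then $\tau$ conflicts with $s'$.*

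In particular, the $k$ names in a set $M\in\mathcal M$ are distinct, and $|\mathcal M|\le S^2/k$.

**Lemma 3.2 (Groups).** *There is an indexed family $\mathcal G$ of $2Nr/S$ subsets of $[N]$, called groups, with the following properties.*

1. *Each item $i\in[N]$ lies in exactly $r$ groups, and each group has at most $S$ items.*
2. *Let $\Gamma\subseteq\mathcal G$ satisfy $|\Gamma|\le h^3S/20$, and let $d_i$ be the number of groups in $\Gamma$ that contain $i$. Then*
$$
\sum_{i:\ d_i>h}d_i\le 2|\Gamma|\ln|\mathcal G| .
$$

Both lemmas are proved in Appendix B.

In every group $g$, give the items $i\in g$ distinct words $\tau_g(i)$ as names. Define the bipartite graph $G_\ell$ as follows.

- The left vertices are the pairs $(i,j)\in[N]\times[Q]$.
- The right vertices are the pairs $(g,M)\in\mathcal G\times\mathcal M$.
- The vertices $(i,j)$ and $(g,M)$ are adjacent if $i\in g$ and $\tau_g(i)$ is a name in $M$.

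There are $NQ=h^{148}$ left vertices and at most $2NrS/k=2h^{148}$ right vertices. In comparison, $\sqrt{NrS}=h^{75}$.

### 3.2 The Markings

Each item has an activity bit $u$ and a vector $y\in\{0,1\}^r$ of requests. Active items will place requests at rate $t$. The decoys are chosen to be sparse and to hide $t$ from all low moments of $y$. For $F\subseteq[r]$, write $y^F=\prod_{g\in F}y_g$. Put $c_0=1/180$.

**Lemma 3.3 (Decoys).** *There are probability distributions $\nu_t$ of $(u,y)$, for $t\in[0,1]$, and a polynomial $\omega:[0,1]\to[0,1]$ of degree at most $2h$ with $\omega(0)=1$, such that for every $F\subseteq[r]$:*

1. *$\mathbb E_{\nu_t}[u\,y^F]=c_0\,\omega(t)\,t^{|F|}$.*
2. *$\mathbb E_{\nu_t}[y^F]$ is a polynomial in $t$. It is constant if $|F|\le h$, and has degree at most $3|F|$ otherwise.*
3. *$\mathbb E_{\nu_t}[y_g]\le 1/(2k)$ for every coordinate $g$.*

The proof is in Appendix C.

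We also need to switch off items whose names conflict with a key in use. Appendix A provides a polynomial $\kappa$ of degree $O(\sqrt S\log N)$ with

$$
\kappa(0)=1,\qquad 0\le\kappa(m)\le N^{-2}\quad\text{for }1\le m\le S. \tag{3}
$$

**Algorithm 1: Random marking of $G_\ell$ with parameters $t,\alpha,\beta\in[0,1]$.** Each draw uses fresh randomness.

1. For each item $i$, draw $\big(u_i,(y_{i,g})_{g\ni i}\big)$ from $\nu_t$.
2. For each left vertex, draw $a_{i,j}\sim\mathrm{Bernoulli}(\alpha)$.
3. For each group $g$ and word $s$, draw $b_{g,s}\sim\mathrm{Bernoulli}(\beta)$.
4. For each item $i$, let $m_i$ be the sum of $b_{g,s}$ over all $g\ni i$ and all $s$ that conflict with $\tau_g(i)$. Draw $e_i\sim\mathrm{Bernoulli}(\kappa(m_i))$.
5. For each left vertex, set $z_{i,j}=a_{i,j}\,u_i\,e_i$.
6. For each right vertex $(g,M)$, consider the items $i\in g$ such that $y_{i,g}=1$ and $\tau_g(i)$ is a name in $M$. If there is exactly one, let $s$ be the key with $(\tau_g(i),s)\in M$ and set $z_{g,M}=b_{g,s}$. Otherwise set $z_{g,M}=0$.

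Step 4 is well defined because Lemma 3.1 gives $m_i\le S$. Put $c_1=c_0/48$ and $t_1=c_1/(Nr)$.

**Lemma 3.4 (Collisions).** *Let $\alpha=1/Q$ and $\beta=1/S$. The marking contains a collision with probability at most $1/N$ if $t=0$, and with probability at least $c_1^2/2$ if $t=t_1$.*

The proof is in Appendix D.

### 3.3 The Lower Bound

Average a bounded polynomial of degree $D$ over Algorithm 1. The result is bounded for all $t,\alpha,\beta\in[0,1]$, but we evaluate it at very small $\alpha$ and $\beta$. Its expansions in these two parameters can therefore be cut off early. The monomials that survive involve few items on the left and few groups on the right. By Lemmas 3.2 and 3.3, their expectations have degree $\widetilde O(D/\sqrt S)$ in $t$. Yet the average changes by a constant between $0$ and $t_1$, which requires degree $\Omega(\sqrt{Nr})$. This gives our main result.

**Theorem 3.5 (Graph Collision).** *The approximate degree of $\mathrm{GC}_{G_\ell}$ is $\Omega(h^{75}/\log h)$. Hence, for every sufficiently large $n$, there is a bipartite graph on $n$ vertices for which graph collision has approximate degree and bounded-error quantum query complexity*

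$$
\Omega\big(n^{75/148}/\log n\big).
$$

The proof is in Appendix E. Equivalently, some monotone DNF formulas of width two have approximate degree polynomially larger than $\sqrt n$.

## 4 Inference

We now return to the models (1). For large $w$, take the largest $\ell$ with $2h^{148}\le K$, and add isolated vertices to $G_\ell$ until each side has $K$ vertices. Let $\mathcal F_w$ be the family of models (2) on this graph, over all markings. The results of this section are proved in Appendix F.

### 4.1 Sampling

**Theorem 4.1 (Two Unknown Tables).** *A sampler for $\mathcal F_w$ with $T\ge1$ queries, success probability $\delta$ and error at most $1/2$ satisfies*

$$
T/\sqrt\delta=\Omega\big(K^{75/148}/\log K\big).
$$

A classical sampler needs at most $2K$ queries, so the quantum speedup on $\mathcal F_w$ is less than quadratic. For many cliques, the shortfall turns into an exponential decay.

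**Corollary 4.2 (Success Probability).** *Let $w$ be sufficiently large and $m\ge1$. Consider the models that consist of $m$ independent components from $\mathcal F_w$. An unbiased sampler for them with at most $mK^{1/2+1/150}$ queries has success probability at most $0.9^m$.*

Conversely, graph collision is the only obstacle to sampling with two tables.

**Theorem 4.3 (Reduction to Graph Collision).** *Suppose that $q(n)$ queries solve graph collision on every $n$-vertex graph with bounded error. Let $\Lambda$ be a positive integer, $n=2K(\Lambda+1)$ and $0<\varepsilon\le1/2$. For every $\psi$, the models (1) with $\theta\in[-\Lambda,0]^{2K}$ have a sampler with success probability $1/8$, error $\varepsilon$ and*

$$
O\big(q(n)\,\log n\,\log(\varepsilon^{-1}\log n)\big)
$$

*queries. If only one of the two tables is unknown, $O(\sqrt K\log(1/\varepsilon))$ queries suffice.*

Together with the algorithm of [8], this places the worst-case exponent for two tables with $\Lambda=2w$ between $75/148$ and $11/17$.

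### 4.2 MAP Estimation and the Partition Function

**Corollary 4.4 (Other Inference Tasks).** *On $\mathcal F_w$, finding a maximum a posteriori (MAP) state with bounded error requires $\Omega(K^{75/148}/\log K)$ queries. So does estimating $Z(\theta)$ within any fixed constant factor.*

## 5 Limitations

Our bounds count queries to the unknown tables. The known factor in (2) has $K^2$ entries and is free of charge. The results do not bound the running time for models with short explicit descriptions, such as Ising models.

The groups of Lemma 3.2 are chosen at random, so the graphs are not explicit. The instances are also far too large for experiments.

Finally, we do not determine the exponent of graph collision. Our gain of $1/148$ is small mainly because Lemma 3.1 uses $k^{24}$ words to obtain matchings of size $k$.

## 6 Conclusion

One unknown clique table can be sampled with square-root query cost, and two in general cannot. The reason is that graph collision is polynomially harder than unstructured search. Its exact exponent remains open, and smaller systems of induced matchings are one route to a better lower bound.

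## A Bounded Polynomials

Let $P$ be a real polynomial of degree at most $D$ with $|P|\le R$ on $[0,1]$. The inequalities of A. and V. Markov [16], rescaled to $[0,1]$, give for $j\ge1$

$$
\max_{[0,1]}|P^{(j)}|\le R\,\frac{2^jD^{2j}}{1\cdot3\cdots(2j-1)} . \tag{4}
$$

In particular, $|P'|\le2RD^2$ on $[0,1]$.

**Lemma A.1 (Truncation).** *Write $P(\alpha)=\sum_jp_j\alpha^j$. If $\alpha\in[0,1]$ and $J\ge6D\sqrt\alpha$ is an integer, then*

$$
\Big|P(\alpha)-\sum_{j\le J}p_j\alpha^j\Big|\le R\,4^{-J}.
$$

*Proof.* Dividing (4) by $j!$ gives $|p_j|\le R(2D)^{2j}/(2j)!$. Since $(2j)!\ge(2j/e)^{2j}$, every $j>J$ satisfies

$$
|p_j|\alpha^j\le R\,(eD\sqrt\alpha/j)^{2j}\le R\,4^{-j}.
$$

Sum over $j>J$. ∎

Let $T_p$ denote the Chebyshev polynomial of degree $p$. To obtain (3), take $p=\lceil\sqrt S\ln(2N)\rceil$ and

$$
\kappa(m)=T_p\Big(\frac{S+1-2m}{S-1}\Big)^2\Big/\,T_p\Big(\frac{S+1}{S-1}\Big)^2 .
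$$

The numerator is at most $1$ for $1\le m\le S$. For the denominator,

$$
T_p\Big(\frac{S+1}{S-1}\Big)\ge\frac12\Big(\frac{\sqrt S+1}{\sqrt S-1}\Big)^p\ge N .
$$

## B Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** We use the estimate

$$
\sum_{j\le\ell}\binom{6\ell}{j}\le5^\ell(1+1/5)^{6\ell}<15^\ell .
$$

By a union bound over $\ell$-sets of positions, the fraction of words that conflict with a given word is at most $15^\ell/256^\ell=(15/16)^\ell/r$.

There is a binary linear code of length $6\ell$, dimension $2\ell$ and minimum distance at least $\ell$. Indeed, while the dimension is below $2\ell$, the balls of radius $\ell-1$ around the codewords cover fewer than $4^\ell15^\ell<2^{6\ell}$ vectors. Any uncovered vector can be added to the basis.

Let a codeword act on a pair $(\tau,s)$ by exchanging the letters of $\tau$ and $s$ at each position of its support. This is a group action, and it preserves the set of positions where $\tau$ and $s$ agree. For a non-conflicting pair that set has fewer than $\ell$ elements, so no nonzero codeword fixes the pair. The orbits of non-conflicting pairs therefore have size $4^\ell=k$. Let $\mathcal M$ be the set of these orbits.

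If a nonzero codeword maps $(\tau,s)$ to $(\tau',s')$, then $s'$ agrees with $\tau$ on its support. Hence $\tau$ conflicts with $s'$. ∎

**Lemma 3.2.** Form $r$ classes of $2N/S$ groups each. Independently, each item joins one uniformly random group of each class. The size of a group is binomial with mean $S/2$, so it exceeds $S$ with probability at most $e^{-S/6}$.

Fix a nonempty $\Gamma$ with $|\Gamma|\le h^3S/20$. The variables $d_i$ are independent. Each is a sum of independent indicators with total mean

$$
\mu=|\Gamma|S/(2N)\le h/40 .
$$

For $d>h$, this gives $\Pr[d_i=d]\le\mu^d/d!\le(e/40)^d$. Put $Y_i=d_i\,\mathbf 1[d_i>h]$. Then

$$
\mathbb E\,e^{Y_i}\le1+\sum_{d>h}(e^2/40)^d\le1+2^{-h}.
$$

Since $(1+2^{-h})^N\le2$ for large $h$, we obtain

$$
\Pr\Big[\sum_iY_i>2|\Gamma|\ln|\mathcal G|\Big]\le2|\mathcal G|^{-2|\Gamma|}.
$$

There are at most $|\mathcal G|^j$ sets $\Gamma$ of size $j$. Thus one of the two properties fails with probability at most $|\mathcal G|e^{-S/6}+4/|\mathcal G|$, which is less than $1$. ∎

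## C Proof of Lemma 3.3

Define

$$
\omega(t)=\Big(\frac{1-T_h(1-2t)}{2h^2t}\Big)^2 .
$$

This is a polynomial of degree $2h-2$. At $t=\sin^2\varphi$ it equals $\big(\sin(h\varphi)/(h\sin\varphi)\big)^4$. Hence $\omega(0)=1$, and on $(0,1]$ we have

$$
0\le\omega(t)\le\min\{1,(h^2t)^{-2}\}.
$$

Take the Chebyshev nodes $q_j=\sin^2\big((2j-1)\pi/(12h)\big)$ for $1\le j\le3h$. Their Lagrange basis polynomials are

$$
L_j(t)=\frac1{3h}\Big(1+2\sum_{p=1}^{3h-1}T_p(1-2t)\,T_p(1-2q_j)\Big),
$$

by the discrete orthogonality of Chebyshev polynomials [16]. So $|L_j|\le2$ on $[0,1]$.

The bound $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$ gives $h^2q_j\ge(2j-1)^2/36$. Both $\omega(q_j)$ and $h^2q_j\,\omega(q_j)$ are at most $1/(h^2q_j)$. Since $36\sum_{j\ge1}(2j-1)^{-2}<45$, it follows that

$$
\sum_j\omega(q_j)\le45,\qquad\sum_jq_j\,\omega(q_j)\le45/h^2. \tag{5}
$$

For $0\le m\le h$, the polynomial $\omega(t)t^m$ has degree less than $3h$. Interpolation therefore gives

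$$
\omega(t)\,t^m=\sum_jL_j(t)\,\omega(q_j)\,q_j^m . \tag{6}
$$

To sample from $\nu_t$, first draw a pair $(u,\rho)$:

- $(1,t)$ with probability $c_0\,\omega(t)$;
- $(0,q_j)$ with probability $c_0\,(2-L_j(t))\,\omega(q_j)$, for each $j$;
- $(0,0)$ with the remaining probability.

Then draw the coordinates of $y$ independently from $\mathrm{Bernoulli}(\rho)$. The probabilities in the first two lines are nonnegative. By (6) with $m=0$ and by (5), they sum to $2c_0\sum_j\omega(q_j)\le1/2$. So $\nu_t$ is a probability distribution for every $t\in[0,1]$.

Property 1 is immediate, and so is property 2 for $F=\emptyset$. For $|F|=m\ge1$,

$$
\mathbb E_{\nu_t}[y^F]=c_0\Big(\omega(t)t^m-\sum_jL_j(t)\,\omega(q_j)\,q_j^m\Big)+2c_0\sum_j\omega(q_j)\,q_j^m .
$$

If $m\le h$, the bracket vanishes by (6). If $m>h$, its degree is at most $\max\{2h+m,3h\}\le3m$. This proves property 2. For $m=1$, the value is at most $90c_0/h^2=1/(2k)$ by (5), which is property 3. ∎

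## D Proof of Lemma 3.4

Let $t=0$. By property 1 of Lemma 3.3, almost surely no item has $u_i=y_{i,g}=1$.

Suppose that $(i,j)$ and $(g,M)$ form a collision. Then $u_i=e_i=1$. By step 6, there are an item $i'\in g$ and a key $s$ with $y_{i',g}=1$, $(\tau_g(i'),s)\in M$ and $b_{g,s}=1$. Since $u_i=1$, we have $i'\ne i$. So $\tau_g(i)$ is the name of another pair in $M$, and it conflicts with $s$ by Lemma 3.1. Thus $m_i\ge1$ although $e_i=1$. By (3), the probability that this happens for some item is at most $N\cdot N^{-2}$.

Now let $t=t_1$. For $i\in g$, let $E_{i,g}$ be the event that the following five conditions hold.

1. $u_i=y_{i,g}=1$. By (4), $\omega(t_1)\ge1-8h^2t_1\ge1/2$, so this has probability at least $c_0t_1/2$.
2. $a_{i,j}=1$ for some $j$. This has probability $1-(1-1/Q)^Q\ge1/2$.
3. $m_i=0$. By Lemma 3.1, this has probability at least $1-(15/16)^\ell\ge1/2$.
4. $b_{g,s}=1$ for some word $s$ that does not conflict with $\tau_g(i)$. There are at least $S/2$ such words, so this has probability at least $1-e^{-1/2}\ge1/3$.
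5. Let $s$ be the first such word in a fixed order, and let $M\in\mathcal M$ contain $(\tau_g(i),s)$. No other item $i'\in g$ whose name occurs in $M$ has $y_{i',g}=1$.

Conditions 1–4 concern disjoint, independent sets of variables, and they do not involve the requests of other items. Given them, condition 5 has probability at least $1/2$, by property 3 of Lemma 3.3 and a union bound over at most $k-1$ items. Hence

$$
\Pr[E_{i,g}]\ge c_0t_1/48=c_1t_1 .
$$

On $E_{i,g}$ we have $e_i=1$, so $(i,j)$ and $(g,M)$ form a collision.

By property 1 of Lemma 3.3 and the independence of items, two distinct events $E_{i,g}$ and $E_{i',g'}$ occur together with probability at most $t_1^2$. There are $Nr$ events. By the Bonferroni inequality, at least one occurs with probability at least

$$
Nr\,c_1t_1-\tfrac12(Nr\,t_1)^2=c_1^2/2 . \qquad ∎
$$

## E Proof of Theorem 3.5

Composing an approximating polynomial with a fixed univariate polynomial reduces its error to $c_1^2/10$ and puts its values on the cube into $[0,1]$. This multiplies the degree by a constant. So let $f$ be a multilinear polynomial with values in $[0,1]$ on the cube that is within $c_1^2/10$ of $\mathrm{GC}_{G_\ell}$. Suppose that its degree is at most

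$$
D=\lfloor\gamma\,h^{75}/\ln h\rfloor .
$$

We derive a contradiction for a small absolute constant $\gamma>0$ and all large $h$.

Let $\Phi(t,\alpha,\beta)$ be the expectation of $f(z)$ under Algorithm 1. It lies in $[0,1]$ for all $(t,\alpha,\beta)\in[0,1]^3$. By Lemma 3.4,

$$
\Phi(t_1,1/Q,1/S)-\Phi(0,1/Q,1/S)\ge c_1^2/2-c_1^2/5-1/N\ge c_1^2/4. \tag{7}
$$

Consider a monomial of $f$, with a set $U$ of left vertices and a set $W$ of right vertices. Let $I$ be the set of items that occur in $U$, and $\Gamma$ the set of groups that occur in $W$. Conditioned on $(u,y,b)$, the expectation of the monomial is

$$
\alpha^{|U|}\ \prod_{i\in I}u_i\,\kappa(m_i)\ \prod_{(g,M)\in W}z_{g,M}. \tag{8}
$$

Here $m_i$ is a fixed linear function of $b$. Each $z_{g,M}$ is either $0$ or a single variable $b_{g,s}$, and the choice depends only on the requests $(y_{i,g})_{i\in g}$.

**Step 1: truncation in $\alpha$.** By (8), $\Phi$ is a polynomial of degree at most $D$ in $\alpha$. Put

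$$
J_1=\lceil6D/\sqrt Q\rceil=\lceil6D/h^{25}\rceil .
$$

Delete the powers of $\alpha$ above $J_1$, set $\alpha=1/Q$, and call the result $\Phi_1(t,\beta)$. This keeps exactly the monomials with $|U|\le J_1$. By Lemma A.1, for all $t,\beta\in[0,1]$,

$$
|\Phi_1(t,\beta)-\Phi(t,1/Q,\beta)|\le4^{-J_1}.
$$

In particular, $|\Phi_1|\le2$.

**Step 2: truncation in $\beta$.** For a monomial with $|U|\le J_1$ and fixed $(u,y)$, the degree of (8) in $b$ is at most

$$
D+J_1\deg\kappa=D+O(J_1h^{24}\ln h)\le2D .
$$

So $\Phi_1$ is a polynomial of degree at most $2D$ in $\beta$. Put

$$
J_2=\lceil12D/\sqrt S\rceil=\lceil12D/h^{24}\rceil .
$$

Delete the powers of $\beta$ above $J_2$, set $\beta=1/S$, and call the result $\Phi_2(t)$. By Lemma A.1, for all $t\in[0,1]$,

$$
|\Phi_2(t)-\Phi(t,1/Q,1/S)|\le4^{-J_1}+2\cdot4^{-J_2}=o(1). \tag{9}
$$

Truncation is linear, so it can be applied to each monomial before averaging over $(u,y)$. For fixed $(u,y)$, the last product in (8) is either zero or contains a variable $b_{g,s}$ for every $g\in\Gamma$. The expectation of (8) over $b$ is therefore a polynomial in $\beta$ that is divisible by $\beta^{|\Gamma|}$. Hence the truncation removes every monomial with $|\Gamma|>J_2$.

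It follows that $\Phi_2(t)$ is a sum of expectations, under $\nu_t^{\otimes N}$, of functions that do not involve $t$ and depend only on

$$
(u_i)_{i\in I}\quad\text{and}\quad(y_{i,g})_{g\in\Gamma,\ i\in g},\qquad\text{where }|I|\le J_1\text{ and }|\Gamma|\le J_2 .
$$

**Step 3: the degree in $t$.** Expand such a function into multilinear monomials in these bits. Since items are independent, the expectation of each monomial is a product with one factor per item. Let $d_i$ be the number of groups in $\Gamma$ that contain $i$. The factor of item $i$ involves at most $d_i$ requests, and it can involve $u_i$ only if $i\in I$. By Lemma 3.3, it is a polynomial in $t$ whose degree is

- $0$, if $d_i\le h$ and $i\notin I$;
- at most $3h$, if $d_i\le h$ and $i\in I$;
- at most $3d_i$, if $d_i>h$.

For large $h$ we have $J_2\le h^{51}/20=h^3S/20$, so Lemma 3.2 applies to $\Gamma$. Since $\ln|\mathcal G|=O(\ln h)$,

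$$
\deg\Phi_2\le3hJ_1+6J_2\ln|\mathcal G|=O(\gamma h^{51}),
$$

with an absolute implied constant.

**Step 4: the contradiction.** By (9), $|\Phi_2|\le2$ on $[0,1]$. Since $t_1=c_1h^{-102}$, inequality (4) gives

$$
|\Phi_2(t_1)-\Phi_2(0)|\le4(\deg\Phi_2)^2\,t_1=O(\gamma^2).
$$

By (7) and (9), the left side is at least $c_1^2/4-o(1)$. This is impossible for small $\gamma$, which proves the first claim.

For general $n$, take the largest $\ell$ with $3h^{148}\le n$ and add isolated vertices to $G_\ell$. Then $h=\Theta(n^{1/148})$. The bound on quantum queries follows from [14]. ∎

## F Proofs for Section 4

In the models (2), a query to $\theta$ can be simulated by two queries to the marking. Two further queries check whether a given state is a collision. If a collision exists, a sample from $\mathbb P_\theta$ is a collision with probability at least $1-(4/e^2)^w$. By Theorem 3.5, graph collision on the graph underlying $\mathcal F_w$ requires $\Omega(K^{75/148}/\log K)$ queries.

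**Theorem 4.1.** Run the sampler and check its output. This never reports a false collision. If a collision exists and $w$ is large, it finds one with probability at least $\delta/3$. Amplitude amplification [17] then solves graph collision with $O(T/\sqrt\delta)$ queries. ∎

**Corollary 4.2.** We use the strong direct product theorem [18] in the following form. There is an absolute constant $c>0$ such that, if a Boolean function has bounded-error quantum query complexity $q$, then an algorithm with at most $cmq$ queries solves all of $m$ independent instances with worst-case probability at most $(3/4)^{m/2}$.

Run the sampler and check each component of its output. Conditioned on success, the components are independent exact samples. For large $w$, all $m$ answers are therefore correct with probability at least $\delta\cdot0.97^m$. The number of queries to the markings is at most $2m(K^{1/2+1/150}+1)$, which is below $cmq$ for large $w$. Hence

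$$
\delta\le\big(\sqrt{3/4}\,/\,0.97\big)^m\le0.9^m . \qquad ∎
$$

**Theorem 4.3.** Let $\Psi(v,v')$ be the sum of $\psi(x)$ over the states with $x_A=v$ and $x_B=v'$. Draw independent standard Gumbel variables $\xi_{v,v'}$. By the Gumbel-max identity [19], the maximizer of

$$
\ln\Psi(v,v')+\lceil\theta_{A,v}\rceil+\lceil\theta_{B,v'}\rceil+\xi_{v,v'}
$$

has the law of $(X_A,X_B)$ in the model whose parameters are rounded up.

To find the maximizer, create $n$ vertices $(C,v,p)$, with $C\in\{A,B\}$, $v\in\{0,1\}^w$ and $p\in\{-\Lambda,\dots,0\}$. Mark $(C,v,p)$ if $\lceil\theta_{C,v}\rceil=p$. Give the pair of vertices $(A,v,p)$ and $(B,v',p')$ the known score $\ln\Psi(v,v')+p+p'+\xi_{v,v'}$, and sort all pairs by decreasing score.

Deciding whether a prefix of this list contains a pair with two marked ends is an instance of graph collision. Binary search therefore finds the maximizer with $O(\log n)$ instances. Repeating each one $O(\log(\varepsilon^{-1}\log n))$ times makes the total failure probability at most $\varepsilon/100$.

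Now read the two parameters of the pair that was found, and accept with probability

$$
\exp\big(\theta_{A,v}-\lceil\theta_{A,v}\rceil+\theta_{B,v'}-\lceil\theta_{B,v'}\rceil\big)\ge e^{-2}.
$$

On acceptance, draw the remaining variables from their conditional law, which depends only on $\psi$. With an error-free search, the accepted state would have law $\mathbb P_\theta$. Search failures change this conditional law by at most $2e^2\varepsilon/100\le\varepsilon$. The success probability is at least $e^{-2}>1/8$.

If only the table of $A$ is unknown, absorb the other table into $\psi$. The same identity reduces sampling $X_A$ to finding the maximum of $K$ values, each of which depends on one parameter. This takes $O(\sqrt K\log(1/\varepsilon))$ queries [20]. ∎

**Corollary 4.4.** If a collision exists, every MAP state is a collision and $Z(\theta)\ge1$. Otherwise $Z(\theta)\le(4/e^2)^w$. For large $w$, either task therefore decides graph collision with at most two additional queries. ∎
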